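# Spurious Solutions in Data Reconstruction, with Finite-Width Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Tansley, Makhlouf, Massart and Cartis proved that a minimizer of the reconstruction loss of a random feature model recovers the training data once the width exceeds a bound of order at least $dB^4$. Here $d$ is the data dimension, and $B$ measures the size of the coefficients, including those of the minimizer itself. We determine, up to a factor $\ln\ln B$, how far this dependence can be improved. A width of order $d\ln B$ suffices for all their activations, and a width of order $d\ln B/\ln\ln B$ can be necessary. In particular, large width alone does not guarantee reconstruction. We construct a $C^K$ activation, arbitrarily close to the hyperbolic tangent, for which at every finite width the loss almost surely has an exact global minimizer that misses every training point. Low-dimensional structure makes this failure possible with few samples. For $C^1$ activations and data in general position in an $r$-dimensional subspace, it cannot persist at large widths with at most $r+1$ samples, and it can with $r+3$.

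## 1 Introduction

The parameters of a trained network may expose the examples on which it was trained. Many attacks look for a dataset that explains the observed parameters, and report it as the reconstruction. Such a report can be trusted only if no other dataset explains them equally well.

Haim et al. [2] introduced a reconstruction loss based on the optimality conditions of training. Loo et al. [3] showed that a vanishing loss implies full recovery in the infinite-width neural tangent kernel regime. For the random feature (RF) model [17], Iurada et al. [4] obtained finite-width results when the span of the training features is known. Tansley et al. [1] then analyzed the minimizers of the loss at finite width, for every bounded nonpolynomial activation with a bounded derivative. Their width requirement is of order at least $dB^4$, where
$$B=\frac{\|\alpha\|_1+\|\hat\alpha\|_1}{\min_i|\alpha_i|},\tag{1.1}$$
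and $\alpha$, $\hat\alpha$ are the true and reconstructed coefficients. The vector $\hat\alpha$ is unconstrained and depends on the width. Their theorem therefore leaves open whether any one width works for all minimizers.

For analytic activations, dimension counting settles this question positively. The argument goes back to Sontag [5]. It has been developed for neural moments [6], inverse problems [7], tanh networks [8] and, recently, data reconstruction from feature-learning networks [9]. In the negative direction, Xia and Xu [10] show that no finite sample set identifies all shallow ReLU networks, although each fixed irreducible network is identified by a suitable finite set. Our first goal is to find the correct dependence on $B$ for the whole class of activations in [1].

Our second goal is to understand the role of data structure. In [1], a low-dimensional data subspace lowers the width requirement. We find that it also lowers the number of samples at which the dependence on $\hat\alpha$ becomes unavoidable.

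We prove the following.

- For a fixed number of points and a fixed normalized separation, the factor $B^4$ can be replaced by $\ln B$ (Theorem 3.1).
- The dependence on $\hat\alpha$ disappears if the activation has $K$ derivatives and polynomials of degree $K$ can interpolate arbitrary values on the data (Theorem 4.1).
- Slightly beyond this range, there are a fixed $C^K$ activation, a fixed dataset and fixed coefficients for which exact spurious minimizers exist almost surely at every width (Theorem 4.2). Their coefficients are small enough to show that $d\ln B$ is optimal up to a factor $\ln\ln B$ (Corollary 4.1).
- A $C^1$ activation produces spurious minimizers for every dataset and all labels, if the attack uses three extra candidates, or if it uses at least four candidates and the parameters are rounded (Corollary 5.1).

Our construction borrows from work on unusually expressive activations. Sontag [11] cancels the main part of a sigmoid to expose a small oscillation. Maiorov and Pinkus [12] store a countable list of polynomials in an activation. Equidistribution on a torus is used in [11] and by Yarotsky [13]. Those constructions use unbounded inner weights, and yield sign patterns or approximations. Here the inner weights are data points on a sphere, and we must solve arbitrarily many random equations exactly with a fixed number of unknowns.

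Section 2 fixes the setting and Section 3 gives the logarithmic guarantee. Section 4 treats structured data and contains the main example. Section 5 extends the example to general data. The longer proofs are in Appendix A.

## 2 Data reconstruction in random features models

We use the model and assumptions of [1]. The feature map is
$$\varphi(x)=\frac1{\sqrt p}\,\phi(Vx+b)\in\mathbb R^p,$$
with independent entries $V_{kj}\sim\mathcal N(0,1/d)$ and $b_k\sim\mathcal N(0,1)$.

**Assumption 1.** The samples $x_1,\dots,x_n$ belong to $\sqrt d\,\mathcal S^{d-1}$, and their pairwise distances are at least $\Delta=\delta\sqrt d$, where $0<\delta<2$.

**Assumption 2.** The activation $\phi$ is bounded, is not a polynomial, and has a bounded derivative.

Let $\Phi$ have rows $\varphi(x_i)^\top$. Gradient descent on the squared loss with labels $y$, started at zero, converges to
$$\theta^*=\Phi^+y=\sum_{i=1}^n\alpha_i\varphi(x_i).\tag{2.1}$$
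Every $\alpha\in\mathbb R^n$ arises in this way, from the labels $y=\Phi\Phi^\top\alpha$. The attack with $m$ candidates solves
$$\min_{\hat x_j\in\sqrt d\,\mathcal S^{d-1},\ \hat\alpha\in\mathbb R^m}\ \mathcal L_{\rm recon}(\hat X,\hat\alpha):=\Big\|\theta^*-\sum_{j=1}^m\hat\alpha_j\varphi(\hat x_j)\Big\|_2^2.\tag{P-recon}$$
The problem in [1] has $m=n$. For $m\ge n$ the minimum is zero. Following [1], we say that $\hat X$ *recovers the data* if each $x_i$ is at distance less than $\Delta$ from some $\hat x_j$. A zero-loss solution that does not recover the data is *spurious*.

It is convenient to work with unit vectors $u=x/\sqrt d$. Let $w_k\sim\mathcal N(0,I_d)$ be $\sqrt d$ times the $k$-th row of $V$. The preactivation of neuron $k$ is then
$$t_k(u)=w_k^\top u+b_k\sim\mathcal N(0,2).$$

## 3 Non-asymptotic guarantees with logarithmic dependence on the coefficients

The analysis in [1] compares the empirical kernel with its limit, and the error in this comparison is multiplied by $B^2$. We instead count the neurons that detect a missing sample. Their proportion does not depend on $B$.

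**Lemma 3.1.** *Let $\psi:\mathbb R\to\mathbb R$ be bounded, uniformly continuous and nonconstant, and let $M\ge1$ and $0<\delta<2$. There are $\tau,\kappa>0$ depending only on $(\psi,M,\delta)$, and for each $B\ge2$ a constant $C_B$ depending only on $(\psi,M,\delta,B)$, with the following property. If $p\ge C_Bd$, then with probability at least $1-2e^{-\kappa p}$,*
$$\#\Big\{k:\Big|\sum_{j=1}^M\beta_j\psi(t_k(u_j))\Big|\ge\tau|\beta_1|\Big\}\ge\kappa p$$
*for all unit vectors with $\|u_j-u_1\|_2\ge\delta$ for $j\ge2$, and all $\beta$ with $\|\beta\|_1\le B|\beta_1|$. If $\psi$ is Lipschitz, one can take $C_B=C(\psi,M,\delta)\ln B$.*

*Proof sketch.* Finite differences in the neuron parameters eliminate the terms $j\ge2$, whatever their coefficients. This device comes from the classical proof of the Darmois–Skitovich theorem [14]. The bound $B$ enters only through the mesh of a net. Appendix A gives the details. ∎

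**Theorem 3.1.** *Let Assumption 2 hold. There are $C,\kappa,\varepsilon_0>0$, depending only on $\phi$, $n+m$ and $\delta$, such that for $B\ge2$ and*
$$p\ge C\,d\ln B,$$
*the following holds with probability at least $1-2e^{-\kappa p}$. For all data satisfying Assumption 1 and all $\alpha$ with $c:=\min_i|\alpha_i|>0$, every $(\hat X,\hat\alpha)$ with*
$$\|\alpha\|_1+\|\hat\alpha\|_1\le Bc\qquad\text{and}\qquad\mathcal L_{\rm recon}(\hat X,\hat\alpha)<\varepsilon_0c^2$$
*recovers the data.*

*Proof.* Suppose that $x_i$ is at distance at least $\Delta$ from every candidate. Apply Lemma 3.1 with $\psi=\phi$ to the $n+m$ samples and candidates, with $x_i$ listed first. It gives $\mathcal L_{\rm recon}\ge\kappa\tau^2c^2$. Take $\varepsilon_0=\kappa\tau^2$. ∎

Our constant $C$ grows at least exponentially in $n+m$, so the improvement over [1] concerns the dependence on $B$.

## 4 Data reconstruction for low-dimensional data

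Fix an integer $K\ge1$. An activation is *$K$-smooth* if it satisfies Assumption 2, is of class $C^K$, and $\phi^{(K)}$ is bounded and uniformly continuous. Let
$$N_K(r)=\binom{r+K-1}{K}+\binom{r+K-2}{K-1}$$
be the dimension of the space of polynomials of degree at most $K$ restricted to $\mathcal S^{r-1}$. Thus $N_1(r)=r+1$ and $N_K(2)=2K+1$.

### 4.1 Recovery guarantees without a bound on the coefficients

We call the data *$K$-independent* if there are polynomials $L_1,\dots,L_n$ of degree at most $K$ with $L_i(x_j/\sqrt d)=\mathbf 1\{i=j\}$. For $K=1$ this is affine independence. Generic data in a subspace of dimension $r\ge2$ are $K$-independent exactly when $n\le N_K(r)$.

**Theorem 4.1.** *Let $\phi$ be $K$-smooth and $m=n$. Fix $K$-independent data satisfying Assumption 1, and let $\Lambda$ bound the Lipschitz constants of the $L_i$ on $\mathcal S^{d-1}$. For each $B_0\ge1$ there is $C=C(\phi,K,n,\delta,\Lambda,B_0)$ such that, if $p\ge Cd$, the following holds with probability at least $1-2e^{-p/C}$. For all $\alpha\neq0$ with $\|\alpha\|_1\le B_0\min_i|\alpha_i|$, every global minimizer of (P-recon) recovers the data.*

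*Proof sketch.* A dimension count in the style of [5] shows that the equation $\theta^*=\sum_j\hat\alpha_j\varphi(\hat x_j)$ can be differentiated $K$ times at all but $O(nd)$ neurons. The differentiated equations let us isolate one candidate at a time, and its coefficient is then automatically bounded. Appendix A gives the details. ∎

### 4.2 Spurious solutions at every width

We now show that Theorem 4.1 fails slightly above $n=N_K(r)$. Fix $r\ge1$ and put
$$N=N_K(r),\qquad m_0=N_K(r+1)+1.$$
Rational points are dense in $\mathcal S^{r-1}$. We can therefore fix rational points $a_1,\dots,a_N\in\mathcal S^{r-1}$ whose evaluation functionals form a basis of the dual of the polynomial space above. Each rational $z\in\mathcal S^{r-1}$ then has rational coefficients $c_l(z)$ such that
$$P(z)=\sum_{l=1}^Nc_l(z)P(a_l)\qquad\text{whenever }\deg P\le K.\tag{4.1}$$

A *program* is a tuple $T=(T_1,\dots,T_N)$ of univariate rational polynomials of degree at most $K$. For a rational polynomial or a program, $\operatorname{len}(\cdot)$ is the least integer $\ell\ge1$ such that the coefficients can be written over a common denominator, with the denominator and all numerators at most $2^\ell$ in absolute value.

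The next lemma gives an activation whose values have short exact descriptions. It also lets a few candidates run a different program at each neuron.

**Lemma 4.1.** *For every $0<\varepsilon<1$ there are an activation $\phi=\phi_{K,r}$ and a constant $C=C(K,r,\varepsilon)$ with the following properties.*

*(i) $\phi$ is $K$-smooth and $\|\phi-\tanh\|_{C^K(\mathbb R)}\le\varepsilon$.*

*(ii) For almost every $t$ there is a rational polynomial $P_t$ of degree at most $K$, chosen measurably, with $\phi(t)=P_t(t)$. For $t\sim\mathcal N(0,2)$ and $\ell\ge1$, we have $\mathbb P[\operatorname{len}(P_t)>\ell]\le C\ell^{-4}$.*

*(iii) Let $d\ge r+2$, let $U\in\mathbb R^{d\times r}$ have orthonormal columns, and let $p\ge1$ and $\ell\ge\ln(2pd)$. With probability at least $1-2^{-\ell}$, the following holds for all programs $T^{(1)},\dots,T^{(p)}$ with*
$$\max_k\operatorname{len}(T^{(k)})\le\ell,\qquad \sum_k\operatorname{len}(T^{(k)})+p\ln\ell\le\ell d.\tag{4.2}$$
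*There are unit vectors $\hat u_1,\dots,\hat u_{m_0}$ within distance $2^{-\ell}$ of $Ue_1$, and coefficients with $\|\hat\alpha\|_1\le2^{C\ell}$, such that*
$$\sum_{j=1}^{m_0}\hat\alpha_j\,\phi(t_k(\hat u_j))=\sum_{l=1}^NT^{(k)}_l(t_k(Ua_l))\qquad\text{for all }k\in[p].\tag{4.3}$$

*Proof sketch.* The activation is a sum of piecewise polynomial layers at rapidly decreasing scales, each storing a periodic table of programs. The candidates form a tight cluster whose coefficients annihilate polynomials of degree $K$, so the coarser layers cancel exactly. Rotating the cluster about the range of $U$ preserves all its polynomial identities, but changes the table entries that it reads. A second moment argument finds a rotation that reads the required entries at all $p$ neurons and avoids all finer layers. Appendix A gives the details. ∎

**Theorem 4.2.** *Let $\phi=\phi_{K,r}$ and $d\ge r+2$, and let $U\in\mathbb R^{d\times r}$ have orthonormal columns. Fix $\alpha\in\mathbb Q^n$ and rational points $z_1,\dots,z_n,z^\star\in\mathcal S^{r-1}$. Put $x_i=\sqrt d\,Uz_i$ and $x^\star=\sqrt d\,Uz^\star$, and let $m\ge m_0$.*

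*(i) For every width $p$, almost surely, every neighborhood of $x^\star$ contains all the candidates of some zero-loss solution of (P-recon).*

*(ii) If $p\ge d^2$, then with probability at least $1-C/p$ there is a zero-loss solution with*
$$\max_j\|\hat x_j-x^\star\|_2\le2^{-\sqrt p}\sqrt d\qquad\text{and}\qquad\|\hat\alpha\|_1\le\exp\Big(\frac{Cp\ln p}{d}\Big).$$
*The constant $C$ does not depend on $p$, $d$ or $U$.*

*Proof.* Surplus candidates can be placed at $x^\star$ with coefficient zero, so let $m=m_0$. If $z^\star\ne e_1$, the reflection exchanging these two vectors is rational. After this change of basis we may assume $z^\star=e_1$.

Write $P_{ki}=P_{t_k(Uz_i)}$, and define
$$T^{(k)}_l=\sum_{i=1}^n\alpha_i\,c_l(z_i)\,P_{ki}.\tag{4.4}$$
Applying (4.1) to the polynomials $z\mapsto P_{ki}(t_k(Uz))$ gives
$$\sum_lT^{(k)}_l(t_k(Ua_l))=\sum_i\alpha_iP_{ki}(t_k(Uz_i))=\sum_i\alpha_i\,\phi(t_k(Uz_i))=\sqrt p\,\theta^*_k.$$
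Hence (4.3) says that $\hat x_j=\sqrt d\,\hat u_j$ and $\hat\alpha$ have zero loss. These programs depend on the features, which is allowed because Lemma 4.1(iii) is uniform over programs.

By Lemma 4.1(ii), the variables $\operatorname{len}(T^{(k)})$ are i.i.d. and satisfy $\mathbb P[\operatorname{len}(T^{(k)})>\ell]\le C\ell^{-4}$. For fixed $p$, the probability of (4.2) therefore tends to one as $\ell\to\infty$. This proves (i).

For (ii), take $\ell=C'p\ln p/d$, which is at least $\max\{\sqrt p,\ln(2pd)\}$ when $C'$ is large. The first condition in (4.2) fails with probability at most $Cp\ell^{-4}\le C/p$. By Chebyshev's inequality, $\sum_k\operatorname{len}(T^{(k)})\le Cp$ except with probability $C/p$. The second condition then holds for $C'$ large enough. ∎

When $m=n\ge m_0$ and $x^\star$ is farther than $\Delta$ from the data, these solutions are global minimizers of the problem studied in [1], and they miss every sample. For $K=1$, five samples on a great circle in $\mathbb R^4$ are enough.

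This does not contradict [1, Theorem 3.1]. It shows that the width condition of that theorem can be violated by some minimizer at every width, although the infinite-width problem identifies the data exactly.

Theorems 4.1 and 4.2 locate the onset of this failure between $n=N_K(r)$ and $n=N_K(r+1)+1$. The ratio of these numbers tends to one as $r\to\infty$. For $K=1$, only $n=r+2$ is left undecided.

We can now compare the two width bounds. Fix $\phi$, $n=m$ and $\delta$. Let $p^*(d,B)$ be the least width from which on, with probability at least $1/2$, no data satisfying Assumption 1 admit a spurious solution whose ratio (1.1) is at most $B$.

**Corollary 4.1.** *Let $\phi=\phi_{K,r}$ with $r\ge2$, let $n\ge m_0$, and let $\delta>0$ be small enough in terms of $n$ and $r$. There is a constant $C$ such that, for all $d\ge r+2$ and $\ln B\ge\max\{d^2,C\}$,*
$$\frac{d\ln B}{C\ln\ln B}\ \le\ p^*(d,B)\ \le\ C\,d\ln B.$$

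*Proof.* The upper bound is Theorem 3.1. For the lower bound, take $\alpha=(1,\dots,1)$ and rational points $z_1,\dots,z_n,z^\star$ at mutual distances at least $2\delta$. Let $p=\lfloor c'd\ln B/\ln\ln B\rfloor$ for a small constant $c'>0$. For large $B$ we have $p\ge d^2$, $2^{-\sqrt p}\le\delta$ and $\ln p\le2\ln\ln B$. With probability greater than $1/2$, Theorem 4.2(ii) then gives a spurious solution with $\|\hat\alpha\|_1\le\sqrt B\le B-n$. ∎

## 5 Spurious solutions without data structure assumptions

Theorem 4.2 fixes $\alpha$, so the labels $y=\Phi\Phi^\top\alpha$ depend on the features. The analysis in [1] covers such labels, since its high-probability event involves only $V$ and $b$. Parts (a) and (b) of the next corollary allow arbitrary data and labels.

**Corollary 5.1.** *Let $\phi=\phi_{K,1}$ and $d\ge3$. Fix any data satisfying Assumption 1, any width $p$, and any nonempty open subset $O$ of the sphere. The following hold almost surely.*

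*(a) If $m\ge n+2K+1$, then for all labels there is a spurious global minimizer that misses $x_1$.*

*(b) If $m\ge2K+2$ and $\theta^*$ is replaced by any rational vector, such as its floating-point rounding, then there is a zero-loss solution with all candidates in $O$. Consequently, for all labels and unrounded $\theta^*$, the infimum of the loss over candidates in $O$ is zero.*

*(c) If $m\ge(2K+2)N_K(d)$, and $\alpha$ and the vectors $x_i/\sqrt d$ are rational, then there is a zero-loss solution with all candidates in $O$.*

*Proof.* Here $m_0=2K+2$, and we may take $a_1=1$ and $a_2=-1$.

(a) Apply Theorem 4.2 to the single sample $x_1$, with $U=x_1/\sqrt d$, coefficient $1$ and $z^\star=-1$. It writes $\varphi(x_1)$ as a combination of the features of $2K+2$ points near $-x_1$. Substitute this into (2.1).

(b) Let $U$ be a unit vector with $\sqrt d\,U\in O$. For $\theta\in\mathbb Q^p$, apply Lemma 4.1(iii) to the constant programs $T^{(k)}=(\theta_k,0)$, let $\ell\to\infty$, and multiply the coefficients by $\sqrt p$. The set $\mathbb Q^p$ is countable and dense, which gives both claims.

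(c) A polynomial that vanishes on $O$ vanishes on the sphere. Hence (4.1) holds on $\mathcal S^{d-1}$ for some rational points $a'_1,\dots,a'_{N_K(d)}$ in $O/\sqrt d$. Define $T^{(k)}_l$ by (4.4) for these points. For each $l$, apply Lemma 4.1(iii) with $U=a'_l$ and programs $(T^{(k)}_l,0)$, letting $\ell\to\infty$. Then add the resulting identities. ∎

By the rescaling in [1, Corollary 4.1], the attack restricted to a known $r$-dimensional subspace is (P-recon) in dimension $r$. For $r\ge3$ and $K=1$, part (c) thus shows that this attack can also fail at every width, with $m=n\ge4(r+1)$.

**Conclusion.** For the activations of [1], the dependence of the width on the reconstructed coefficients can be reduced to a logarithm, but it cannot be removed. A constraint on $\|\hat\alpha\|_1$ restores a guarantee that can be checked before running the attack, even if the constraint is exponentially large in $p/d$. Our activations are built for the purpose, and we make no claim that standard ones behave in this way. We leave open whether exact spurious minimizers can persist at all widths when $m=n$, the parameters are unrounded, and the labels are independent of the features.

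## Appendix A. Proofs of the theoretical results

### Proof of Lemma 3.1

We may assume $\beta_1=1$. For $\omega=(w,b)\sim\mathcal N(0,I_{d+1})$ and $\tilde u=(u,1)$, put $F(\omega)=\sum_j\beta_j\psi(\omega^\top\tilde u_j)$.

*A fixed configuration.* Choose $a>0$ that is not a period of $\psi$, and write $D_a\psi(t)=\psi(t+a)-\psi(t)$. Then $D_a^{M-1}\psi\not\equiv0$. Otherwise each sequence $v\mapsto\psi(t+av)$, $v\in\mathbb Z$, would be a bounded polynomial, hence constant. So there are $\tau>0$ and an open interval $I$ on which $|D_a^{M-1}\psi|\ge2^M\tau$. Let $q_0=\mathbb P[\mathcal N(0,2)\in I]$.

For $j\ge2$, set
$$h_j=\frac{a\,(-u_j,1)}{1-u_1^\top u_j}.$$
Then $h_j^\top\tilde u_j=0$, $h_j^\top\tilde u_1=a$ and $\|h_j\|_2\le3a/\delta^2$. Writing $h_S=\sum_{j\in S}h_j$, we obtain
$$\sum_{S\subseteq\{2,\dots,M\}}(-1)^{M-1-|S|}F(\omega+h_S)=D_a^{M-1}\psi(\omega^\top\tilde u_1).$$
Let $E=\{|F|\ge2\tau\}$. If $\omega^\top\tilde u_1\in I$, then $\omega+h_S\in E$ for some $S$. Hence some fixed $S$ satisfies
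$$2^{-M}q_0\le\mathbb P[\omega+h_S\in E]=\mathbb E\big[\mathbf 1_E\,e^{h_S^\top\omega-\|h_S\|_2^2/2}\big]\le\mathbb P[E]^{1/2}e^{\|h_S\|_2^2/2}.$$
It follows that $\mathbb P[E]\ge4^{-M}q_0^2e^{-9a^2M^2/\delta^4}=:16\kappa$. By Chernoff's bound, at least $8\kappa p$ neurons lie in $E$, except with probability $e^{-2\kappa p}$.

*All configurations.* The admissible configurations lie in the unit ball of the norm $\max\{\max_j\|u_j\|_2,\|\beta\|_1/B\}$ on $\mathbb R^{M(d+1)}$. For $0<\varrho<1$, they contain a $\varrho$-net of size at most $(3/\varrho)^{M(d+1)}$.

The matrix $W$ with rows $w_k^\top$ satisfies $\mathbb P[\|W\|>\sqrt p+\sqrt d+t]\le e^{-t^2/2}$ [15]. For $p\ge d$, we therefore have $\|W\|\le3\sqrt p$ except with probability $e^{-p/2}$.

For each $\epsilon>0$ there is $L_\epsilon$ with $|\psi(s)-\psi(t)|\le\epsilon+L_\epsilon|s-t|$. Passing to the nearest net point changes the $p$ values of $F$ by at most
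$$B\big(\epsilon+3L_\epsilon\varrho+\|\psi\|_\infty\varrho\big)$$
in root mean square. Choose $\epsilon$ and then $\varrho$ so that this is at most $\tau\sqrt\kappa$. At most $\kappa p$ values then change by more than $\tau$.

A union bound over the net proves the claim once $\kappa p\ge M(d+1)\ln(3/\varrho)$. If $\psi$ is Lipschitz, we can take $\epsilon=0$ and $1/\varrho=O(B)$. ∎

### Proof of Theorem 4.1

Let $\psi=\phi^{(K)}$, which is nonconstant because $\phi$ is not a polynomial. Collect the unknowns in $\xi=(\alpha,\hat\alpha,\hat u_1,\dots,\hat u_n)\in\mathbb R^J$, where $J=n(d+2)$, and put
$$F(\xi,\omega)=\sum_i\alpha_i\phi(\omega^\top(u_i,1))-\sum_j\hat\alpha_j\phi(\omega^\top(\hat u_j,1)).$$
A global minimizer satisfies $F(\xi,\omega_k)=0$ for every neuron $\omega_k=(w_k,b_k)$.

*Differentiating the equations.* Call $k$ exceptional for $\xi$ if $F(\xi,\omega_k)=0$ but some $\omega$-derivative of order $K$ is nonzero there. Consider a nonzero derivative of lowest order at that point. It yields an $\omega$-derivative $F_k$ of $F$, of order between $0$ and $K-1$, with
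$$F_k(\xi,\omega_k)=0,\qquad\nabla_\omega F_k(\xi,\omega_k)\ne0.$$
Fix $J+1$ indices and one such derivative for each. The gradients of the $J+1$ equations are independent, because they involve different neurons. These conditions therefore define a $C^1$ manifold of dimension $(J+1)(d+1)-1$. Its projection onto the space $\mathbb R^{(J+1)(d+1)}$ of these neurons is a null set. There are finitely many choices of indices and derivatives, so almost surely no $\xi$ has more than $J$ exceptional indices.

The monomials of degree $K$ in $(u,1)$ span the polynomials of degree at most $K$ in $u$. Each global minimizer therefore has a set $I$ of at least $p-J$ neurons such that
$$\sum_i\alpha_iP(u_i)\psi(t_k(u_i))=\sum_j\hat\alpha_jP(\hat u_j)\psi(t_k(\hat u_j))\qquad(k\in I,\ \deg P\le K).\tag{A.1}$$

*Matching candidates to samples.* Apply Lemma 3.1 to $\psi$, with
$$M=n+1,\qquad\delta'=\min\{\delta,1/(2n\Lambda)\},\qquad B=B_0(2+\|\psi\|_\infty/\tau).$$
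This choice is legitimate because $\tau$ does not depend on $B$. Take $C$ so large that $\kappa p>J$. Every set counted in that lemma then meets $I$. The lemma also covers fewer than $M$ points, by padding with zero coefficients.

Fix $j$. There is a nonzero combination $P_j=\sum_i\gamma_{ji}L_i$ that vanishes at the $n-1$ candidates $\hat u_{j'}$ with $j'\ne j$. Normalize it so that $\max_i|\gamma_{ji}|=\gamma_{j,i(j)}=1$ for some index $i(j)$. With $s_j=\hat\alpha_jP_j(\hat u_j)$, equation (A.1) becomes
$$\sum_i\alpha_i\gamma_{ji}\psi(t_k(u_i))-s_j\psi(t_k(\hat u_j))=0\qquad(k\in I).\tag{A.2}$$
Lemma 3.1, applied to the single point $\hat u_j$, gives $k\in I$ with $|\psi(t_k(\hat u_j))|\ge\tau$. Thus $|s_j|\le\|\psi\|_\infty\|\alpha\|_1/\tau$, and the coefficients in (A.2) have $\ell_1$ norm at most $B|\alpha_{i(j)}|$. If $\|\hat u_j-u_{i(j)}\|_2\ge\delta'$, then (A.2) would contradict the lemma. Hence $\|\hat u_j-u_{i(j)}\|_2<\delta'$.

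Suppose that $i(j')=i(j)$ for some $j'\ne j$. Since $P_j$ is $n\Lambda$-Lipschitz on the sphere,
$$0=P_j(\hat u_{j'})\ge P_j(u_{i(j)})-n\Lambda\delta'\ge\tfrac12,$$
a contradiction. So $j\mapsto i(j)$ is a bijection, and every sample is recovered. ∎

### Proof of Lemma 4.1

We construct $\phi=\sum_{s\ge0}\phi_s$. For $s\ge1$, set
$$\ell_s=\ell_1A^{s-1},\qquad Q_s=2^{\ell_s},\qquad\mu_s=\ell_s^{-4}.$$
The integer $A\ge2$ is chosen in Step 3, and the integer $\ell_1$ is chosen last and is sufficiently large. The constants in Steps 1–3 depend only on $K$ and $r$. The *height* of a rational number is the larger of the absolute values of its reduced numerator and denominator.

**Step 1: a $C^K$ spline of degree $K$.** Let $\mathcal C$ be the middle-thirds Cantor set, let $\mathcal C_J$ be the union of its $2^J$ closed intervals of generation $J$, and let $\nu$ be the Cantor measure. The moments of $\nu$ are rational, by self-similarity. With $\chi=\mathbf 1_{[0,1)}$, define
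$$H=\chi^{*(K+1)}*\nu,$$
which is supported on $[0,K+2]$. We use three properties of $H$.

(H1) For $j\le K$, the derivative $H^{(j)}$ is the $j$-th backward difference of $\chi^{*(K+1-j)}*\nu$. The latter function is continuous, since $\nu$ has no atoms, and its integer translates form a nonnegative partition of unity. In particular, $H\in C^K$.

(H2) On each component of the complement of $\mathbb Z+\mathcal C_J$, the function $H$ is a rational polynomial of degree at most $K$ and length $O(J)$. Indeed, for $t$ in such a component and each interval $I$ of $\mathcal C_J$, the set $t-I$ contains no integer. It thus lies in one polynomial piece of the B-spline $\chi^{*(K+1)}$. Moreover, $\nu|_I$ is $2^{-J}$ times the image of $\nu$ under a map $x\mapsto(v+x)/3^J$ with $v\in\mathbb Z$. Summing over $I$ gives bounded coefficients with common denominator $O(2^J3^{JK})$.

(H3) Every polynomial $R$ of degree at most $K$ equals $\sum_{v\in\mathbb Z}\tilde R(v)H(\cdot-v)$, where $R\mapsto\tilde R$ is a fixed rational linear map on these polynomials. To see this, recall the classical identity $\sum_vR(v)\chi^{*(K+1)}(\cdot-v)=R*\chi^{*(K+1)}$ for $\deg R\le K$ [16]. Convolve it with $\nu$, and invert the unipotent rational map $R\mapsto R*H$.

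**Step 2: the cluster at level $s$.** Write $Q=Q_s$. For $y\in\mathbb R^r$, put
$$\zeta(y)=\frac{(1-\|y\|_2^2,\ 2y)}{1+\|y\|_2^2}\in\mathcal S^r.$$
We want points $\zeta_j=\zeta(y_j)$, $j\in[m_0]$, such that any $m_0-1$ of them give independent evaluation functionals on polynomials of degree at most $K$.

This asks that $m_0$ determinants be nonzero. Each is a nonzero rational function of the $y_j$, because $m_0-1=N_K(r+1)$ and $\zeta$ has dense image. After clearing denominators, their product is a nonzero polynomial of degree less than some constant $G$. Such a polynomial cannot vanish on a product grid with $G$ values per variable. We may therefore choose
$$y_j\in Q^{-4j}\{1,\dots,G\}^r.$$
Let $\sigma_j$ be the last coordinate of $\zeta_j$. For large $\ell_1$,
$$\|\zeta_j-e_1\|_2\le Q^{-3},\qquad Q^{-4j}\le\sigma_j\le2GQ^{-4j}.\tag{A.3}$$

The $m_0$ functionals span the dual of the polynomial space on $\mathcal S^r$, and the linear relation between them has no zero coefficient. By Cramer's rule, there are rationals $\gamma_j\ne0$ and $c_{jl}$, of height at most $Q^C$, such that
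$$\sum_j\gamma_jP(\zeta_j)=0,\qquad\sum_j\gamma_jc_{jl}P(\zeta_j)=P((a_l,0))\tag{A.4}$$
for all $l\in[N]$ and all polynomials $P$ on $\mathbb R^{r+1}$ of degree at most $K$.

Let $D\le Q^C$ be a common denominator of the $\sigma_j$. Choose an integer constant $C_1$ so that
$$\lambda=\lambda_s:=Q^{-C_1}\qquad\text{satisfies}\qquad\Pi:=\lambda D\le Q^{-2}.$$

**Step 3: the activation, and proof of (i).** List the pairs $(j,T)$, where $j\in[m_0]$ and $T$ is a program, in order of nondecreasing $\operatorname{len}(T)$. The position $i$ of $(j,T)$ is at most $2^{C_2\operatorname{len}(T)}$ for a constant $C_2\ge1$. Level $s$ stores the pairs with $C_2\operatorname{len}(T)\le\ell_s$, so that $i\le Q$.

The *slot* of such a pair is the interval
$$\Big(\frac{\lambda\mu_s}{i+1},\ \frac{\lambda\mu_s}{i}\Big),$$
and its *core* is the middle half of the slot. The core has length $q(j,T)\lambda$, where
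$$q(j,T)=\frac{\mu_s}{2i(i+1)}\ge\tfrac14\,\ell_s^{-4}\,2^{-2C_2\operatorname{len}(T)}\ge Q^{-3}.\tag{A.5}$$

Let $h_s=\lambda Q^{-4}$ and $\eta=Q^{-C_3}$, with an integer $C_3$ to be chosen. For each stored pair, use (H3) to expand
$$R_{j,T}=\eta\sum_lc_{jl}T_l$$
in the functions $H(t/h_s-v)$, $v\in\mathbb Z$. Consider the translates of its slot by $\lambda\mathbb Z$ that lie in $[-2Q,2Q]$, and keep the terms supported in one of these translates. The sum of all terms kept is
$$\phi_s(t)=\sum_vf_{s,v}H(t/h_s-v).$$
The slots are disjoint, and $(K+2)h_s$ is less than a quarter of the length of each. Consequently:

- $\phi_s=R_{j,T}$ on the core of each of these translates;
- $\phi_s=0$ outside $E_s:=\lambda_s(\mathbb Z+[0,\mu_s])$.

The rationals $f_{s,v}/\eta$ have height at most $Q^C$, with $C$ independent of $C_3$. We can thus fix $C_3$ so that $\|\phi_s\|_{C^K}\le1/Q_s$. We also fix $A=C_1+4m_0+4$, which gives
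$$h_s\ \ge\ \lambda_sQ_s^{-4m_0-4}=1/Q_{s+1}\ \ge\ \lambda_{s'}\qquad(s'>s).\tag{A.6}$$

For the base layer, take $h_0$ to be a small power of $1/2$. Let $f_{0,v}$ be $\tanh(vh_0)$ rounded to a multiple of $h_0^{K+1}$, and put $\phi_0(t)=\sum_vf_{0,v}H(t/h_0-v)$. By (H1) and summation by parts, $\phi_0^{(j)}(t)$ is a convex combination of $j$-th difference quotients of this sequence, at nodes within $O(h_0)$ of $t$. Hence $\|\phi_0-\tanh\|_{C^K}=O(h_0)$. Fix $h_0$ so that this is at most $\varepsilon/2$.

Finally, take $\ell_1$ so large that
$$h_0\ge1/Q_1,\qquad\sum_{s\ge1}1/Q_s\le\varepsilon/2,\qquad\sum_{s\ge1}\mu_s\le\frac1{4m_0}.$$
The series for $\phi$ converges in $C^K(\mathbb R)$, and each $\phi_s^{(K)}$ is uniformly continuous. The sum is bounded and nonconstant, so it is not a polynomial. This proves (i). From now on, constants may also depend on $\varepsilon$.

**Step 4: proof of (ii).** A periodic set with period at most $1$ and density $q$ has $\mathcal N(0,2)$-measure at most $2q$. Put $J=\lceil\sqrt{\ell_s}\rceil$, and call $t$ *$s$-regular* if
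$$|t|\le Q_s,\qquad t\notin\bigcup_{s'>s}E_{s'},\qquad t\notin\bigcup_{0\le s'\le s}h_{s'}(\mathbb Z+\mathcal C_J).$$
The probability that $t\sim\mathcal N(0,2)$ is not $s$-regular is at most
$$2Q_s^{-2}+2\sum_{s'>s}\mu_{s'}+2(s+1)(2/3)^J\le C\ell_s^{-4}.$$

At an $s$-regular point, $\phi(t)=\sum_{s'\le s}\phi_{s'}(t)$, and each layer has at most $K+2$ nonzero terms. By (H2), near $t$ the layer $s'\ge1$ is a rational polynomial of length $O(\ell_{s'}+J)$, and the base layer is one of length $O(\ell_s)$. Since $\operatorname{len}(P+P')\le\operatorname{len}(P)+\operatorname{len}(P')+1$, their sum has length $O(\ell_s)$.

Almost every $t$ is $s$-regular for some $s$. Let $P_t$ be the above sum for the least such $s$. The tail bound in (ii) follows because $\ell_{s+1}=A\ell_s$.

**Step 5: reduction of (iii) to the choice of a direction.** Let $C_0\ge\max\{\ell_1,C_2\}$ be a large constant, on which the other constants do not depend. Choose $s$ with $C_0\ell\le\ell_s\le AC_0\ell$, and use the notation of level $s$. All programs allowed by (4.2) are stored at this level.

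For a unit vector $e$ orthogonal to the range of $U$, put $\hat u_j(e)=[U,e]\,\zeta_j$. These are unit vectors within $Q^{-3}$ of $Ue_1$. Their preactivations have the form
$$t_k(\hat u_j(e))=o_{kj}+\sigma_j\,w_k^\top e,$$
where $o_{kj}$ depends only on $(U^\top w_k,b_k)$.

Let $\mathcal E$ be the event that, for every $k$,
$$\|w_k\|_2\le Q,\qquad|t_k(Ue_1)|\le Q,\qquad\operatorname{dist}\Big(t_k(Ue_1),\bigcup_{0\le s'<s}h_{s'}(\mathbb Z+\mathcal C)\Big)>Q^{-2}.$$
The $\varrho$-neighborhood of $\mathcal C$ has measure $O(\varrho^{1/3})$ for $\varrho\le1$, and $h_{s'}\ge1/Q$ for $s'<s$. Therefore
$$\mathbb P[\mathcal E^c]\le Cp\,(dQ^{-2}+sQ^{-1/3}).\tag{A.7}$$
On $\mathcal E$, all the preactivations $t_k(\hat u_j(e))$ lie within $Q^{-2}$ of $t_k(Ue_1)$. By (H2), the sum $\sum_{s'<s}\phi_{s'}$ is a single polynomial $R_k$ of degree at most $K$ on that interval.

Given the programs, let $S_k$ be the set of $g\in\mathbb R$ such that, for every $j\in[m_0]$,
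$$o_{kj}+\sigma_jg\in\operatorname{core}(j,T^{(k)})+\lambda\mathbb Z\qquad\text{and}\qquad o_{kj}+\sigma_jg\notin\bigcup_{s'>s}E_{s'}.\tag{A.8}$$
Suppose that $\mathcal E$ holds and that $w_k^\top e\in S_k$ for all $k$. Put $\hat\alpha_j=\gamma_j/\eta$ and $\hat t_{kj}=t_k(\hat u_j(e))$. Then
$$\sum_j\hat\alpha_j\phi(\hat t_{kj})=\frac1\eta\sum_j\gamma_jR_k(\hat t_{kj})+\sum_l\sum_j\gamma_jc_{jl}\,T_l^{(k)}(\hat t_{kj}).$$
The map $\zeta\mapsto t_k([U,e]\zeta)$ is affine. By (A.4), the first term vanishes and the second equals $\sum_lT^{(k)}_l(t_k(Ua_l))$. This is (4.3). Moreover, $\|\hat\alpha\|_1\le Q^C\le2^{CAC_0\ell}$ and $Q^{-3}\le2^{-\ell}$. It remains to find $e$.

**Step 6: the density of $S_k$.** The set $S_k$ is $\Pi$-periodic, because $\sigma_j\Pi\in\lambda\mathbb Z$ and $\lambda$ is an integer multiple of every finer period $\lambda_{s'}$. Write $q_j=q(j,T^{(k)})$.

The $j$-th core condition in (A.8) selects intervals of length $q_j\lambda/\sigma_j$, repeated with period $\lambda/\sigma_j$. By (A.3) and (A.5), each interval for condition $j+1$ is at least $Q/(2G)\ge4$ times as long as the period for condition $j$. The complete intervals for condition $j$ inside it therefore fill a fraction at least $q_j/2$ of it. Descending from $j=m_0$ to $j=1$, we obtain a union of intervals on which all core conditions hold, with density at least $2^{1-m_0}\prod_jq_j$.

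Each of these intervals has length at least $\lambda Q^{-3}$. By (A.3) and (A.6), its image under $g\mapsto o_{kj}+\sigma_jg$ has length at least $\lambda_{s'}$ for every $s'>s$. At most a fraction $2\mu_{s'}$ of that image lies in $E_{s'}$. The second condition in (A.8) thus removes a fraction at most $2m_0\sum_{s'}\mu_{s'}\le1/2$. By (A.5), the density $\bar q_k$ of $S_k$ satisfies
$$\bar q_k\ge2^{-C(\operatorname{len}(T^{(k)})+\ln\ell_s)}.$$

Condition (4.2) implies $p\le\ell d$, and hence
$$q:=\prod_k\bar q_k\ge2^{-C\ell d\ln(AC_0)}.$$
There are at most $2^{\ell d}$ sequences of lengths allowed by (4.2), and at most $2^{C_2\ell d}$ sequences of programs for each. Put $d'=d-r-1$, so that $d'\ge d/(r+2)$. Since $Q\ge2^{C_0\ell}$, a large enough $C_0$ ensures that
$$q\ge Q^{-d'/4},\qquad\#\{\text{sequences of programs satisfying (4.2)}\}\le Q^{d'/4}.\tag{A.9}$$

**Step 7: the second moment.** The unit vectors orthogonal to the range of $U$ form a sphere of dimension $d'\ge1$. Take a maximal subset $\mathcal Z$ of it with $\|e\pm e'\|_2\ge1/Q$ for distinct $e,e'$. The caps of radius $1/Q$ about $\pm\mathcal Z$ cover the sphere, and each has normalized measure at most $\frac12Q^{-d'}$. Hence $|\mathcal Z|\ge Q^{d'}$.

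Condition on all $(U^\top w_k,b_k)$, and fix the programs. The sets $S_k$ are then deterministic, while the remaining components of the $w_k$ are independent standard Gaussian vectors.

For distinct $e,e'\in\mathcal Z$, the covariance of $(w_k^\top e,w_k^\top e')/\Pi$ has least eigenvalue
$$\frac{1-|e^\top e'|}{\Pi^2}\ge\frac{Q^2}{2}.$$
The Fourier coefficient at $v\in\mathbb Z^2$ of its law modulo $\mathbb Z^2$ is thus at most $e^{-\pi^2Q^2\|v\|_2^2}$. So this law has a density between $1-e^{-Q}$ and $1+e^{-Q}$, and so do its marginals.

Let $Y$ count the $e\in\mathcal Z$ with $w_k^\top e\in S_k$ for all $k$. Independence across neurons gives
$$\mathbb EY\ge|\mathcal Z|\,q\,(1-e^{-Q})^p,\qquad\mathbb EY^2\le\mathbb EY+|\mathcal Z|^2q^2(1+e^{-Q})^p.$$
Since $p\le Q$, Chebyshev's inequality yields
$$\mathbb P[Y=0]\le\frac{2}{|\mathcal Z|\,q}+Cpe^{-Q}.$$

Take a union bound over the sequences of programs, using (A.9), remove the conditioning, and add (A.7). The total failure probability is at most
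$$2Q^{-d'/2}+Cp\,Q^{d'/4}e^{-Q}+Cp\,(dQ^{-2}+sQ^{-1/3}).$$
We have $pd\le e^\ell$, $s\le\log_2Q$ and $Q\ge2^{C_0\ell}$. For $C_0$ large enough, this probability is at most $2^{-\ell}$, which proves (iii). ∎
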